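# Efficient Autoencoders Beat PCA by Exactly a Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoencoders are the standard nonlinear alternative to principal component analysis (PCA). It is not well understood when a good autoencoder of reasonable size exists, whether it can be learned, or how much it can gain over PCA. We answer these questions for data produced by an arbitrary Lipschitz map from a $k$-dimensional Gaussian. Where PCA needs $k^T$ components to guarantee a given error, we learn an autoencoder with the same guarantee and bottleneck $k^c$, for any $c>T/2\ge1$. The algorithm runs in polynomial time and sees only unlabeled samples. We also show that, if sparse noisy parities are pseudorandom, no autoencoder of polynomial size has a better guarantee, however it is trained.

## 1 Introduction

An autoencoder (AE) $f=\mathrm{dec}\circ\mathrm{enc}$ maps an input $X\in\mathbb R^N$ to a code in $\mathbb R^{N_b}$ and back. Its loss is $L(f)=\mathbb E\|X-f(X)\|^2$. Among affine decoders, PCA minimizes this loss, and the case for nonlinear AEs is that they can use a much shorter code (Hinton and Salakhutdinov, 2006). Epstein and Meir (2019) bounded the generalization gap of an AE and related a small loss to gains in semi-supervised learning. They left open why AEs with small loss should exist. They suggested that a generative model might explain it, and noted that it would suffice for both the generator and its inverse to be approximable by networks.

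We take up this question with no assumption on the inverse. A *generator* is a Lipschitz map $g:\mathbb R^k\to\mathbb R^N$, and the data are $X=g(Z)$ with $Z\sim\mathcal N(0,I_k)$. We normalize so that $\mathbb EX=0$ and $\mathbb E\|X\|^2=1$, and set
$$\Lambda(g)=k\cdot\mathrm{Lip}(g)^2 .$$
This equals $1$ for a scaled isometry, and is at most $D^2$ for an embedding of distortion $D$. We determine the best loss that can be guaranteed over all generators with $\Lambda(g)\le\Lambda$, using a code of length $k^c$. For $c>1$ with $2c$ not an integer, the limits as $k\to\infty$ are as follows.

| Class of AEs | Worst-case loss |
|---|---|
| Affine decoder (PCA) | $\min\{1,(\Lambda-1)/\lfloor c\rfloor\}$ |
| Learned from samples in polynomial time | $\min\{1,(\Lambda-1)/\lfloor 2c\rfloor\}$ |
| Polynomial size, built with full knowledge of $g$ | $\min\{1,(\Lambda-1)/\lfloor 2c\rfloor\}$ |
| Unlimited size | $0$ |

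The last row follows by searching a net of latent vectors. The lower bounds in the two middle rows use a cryptographic assumption. Everything else is unconditional.

Section 2 discusses earlier work and Section 3 collects the results that we cite. Section 4 presents the learning algorithm. Section 5 applies it to Lipschitz generators and proves the lower bounds.

We make three contributions. *(i)* We introduce a class of nonlinear AEs that is trained by one semidefinite program, and prove a generalization bound for it. *(ii)* We show that this class compresses every degree-$T$ polynomial image of a Gaussian to about $k^{T/2}$ numbers, with no randomness or rank condition on the coefficients. *(iii)* We prove that the resulting guarantee for Lipschitz generators is optimal among AEs of polynomial size.

## 2 Related Work

Kvalheim and Sontag (2023) explain the existence of AEs for manifolds by topological arguments, which do not give networks of polynomial size. Sharp analyses of shallow AEs are available for particular sources, such as Gaussian and sparse Gaussian vectors (Shevchenko et al., 2023; Kögler et al., 2024).

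For a known generator, Bora et al. (2017) show that about $k$ random measurements suffice for reconstruction, provided one can solve a nonconvex problem in the latent space. Efficient inversion is known for random expansive networks (Hand and Voroninski, 2018). Pareek and Risteski (2021) obtain small encoders for smooth, well-conditioned bijections, and rule them out for general generators. Chen et al. (2023) learn polynomial generators whose coefficients have been randomly perturbed. Our generator is unknown, is not random, and need not be injective.

The closest algorithmic work is that of Hazan and Ma (2016). They treat compression as an improper learning problem and give convex relaxations for algebraic manifolds and for dictionary learning. For the latter, they encode by random sampling and decode by a sum-of-squares relaxation. We follow this pattern, using the projection estimator of Plan et al. (2017). The new step in our algorithm is to learn the relaxation itself from the data, which turns out to be a convex problem.

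The exponent $T/2$ is familiar from tensor completion (Barak and Moitra, 2016) and from the refutation of semirandom constraints (Abascal et al., 2021). We borrow their Cauchy–Schwarz step for odd degrees and the idea of separating heavy from light parts. The reweighting of matrices follows Foygel et al. (2011) and Hsieh et al. (2023). In those problems one observes entries of a tensor. Here one observes arbitrary linear functionals of it, and the projections that remove heavy parts no longer commute. This obstacle resembles the simultaneous smoothing problem of quantum information (Drescher and Fawzi, 2013). We overcome it with Lemma 11, which is related to an operator inequality of Lin et al. (2023).

Pseudorandom strings cannot be compressed efficiently (Yao, 1982), and Chen et al. (2022) implement local pseudorandom generators as ReLU networks with Gaussian seeds. Our lower bound builds on these ideas, with a construction that attains the exact value of $\Lambda$ needed to match the algorithm.

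## 3 Background

### 3.1 Polynomials in Gaussian Variables

**Proposition 1** (see Janson, 1997). *Let $g=\sum_{t\ge0}g_t$ be the orthogonal decomposition by Hermite degree of a Lipschitz or polynomial map on $\mathbb R^k$.*

*(a) $\mathbb E\|\nabla g(Z)\|_F^2=\sum_t t\,\mathbb E\|g_t(Z)\|^2$.*

*(b) Write $Z=T^{-1/2}(Z_1+\dots+Z_T)$ with independent standard Gaussian vectors $Z_j$. For $t\le T$ there is a $t$-linear map $A_t$ with*
$$g_t(Z)=\mathbb E[A_t(Z_1,\dots,Z_t)\mid Z],\qquad \|A_t\|_F^2=\frac{T^t}{t!}\,\mathbb E\|g_t(Z)\|^2 .$$

*(c) A polynomial $\xi$ of degree $d$ in Gaussian variables satisfies $(\mathbb E|\xi|^r)^{1/r}\le C_{d,r}\,\mathbb E|\xi|$ for every $r\ge1$.*

The *flattenings* of a family of matrices $(B_l)$ are its block row and its block column. A family $(B_{ll'})$ has four flattenings, since each of $l,l'$ may index block rows or block columns. Let $\|\cdot\|_{S_{2q}}$ be the Schatten norm, and let $\gamma,\gamma'$ be independent standard Gaussian vectors.

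**Proposition 2** (Lust-Piquard, 1986; Haagerup and Pisier, 1993). *Let $G=\sum_l\gamma_lB_l$ or $G=\sum_{l,l'}\gamma_l\gamma'_{l'}B_{ll'}$. Then $(\mathbb E\|G\|_{S_{2q}}^{2q})^{1/2q}$ is at most $C_q$ times the largest $S_{2q}$ norm of a flattening.*

Write $H(y,y')=\sum y_ly'_{l'}B_{ll'}$. The same bound, doubled, holds for $H(\gamma,\gamma)-\mathbb EH(\gamma,\gamma)$. To see this, apply Jensen's inequality and the identity
$$H(\gamma,\gamma)-H(\gamma',\gamma')=H(\gamma_+,\gamma_-)+H(\gamma_-,\gamma_+),\qquad \gamma_\pm=(\gamma\pm\gamma')/\sqrt2 .$$

### 3.2 Sparse Noisy Parities

**Assumption 3.** *(a) For every $t\ge3$ and $1<c'<t/2$ there are $\kappa>0$ and $t$-uniform hypergraphs, with $n$ vertices, $M=\lfloor n^{c'}\rfloor$ edges and maximum degree $(1+o(1))Mt/n$, for which the following holds. Let $s\in\{\pm1\}^n$ be uniform, and let the $\nu_e$ be independent signs, each negative with probability $n^{-\kappa}$. Then circuits of polynomial size distinguish $(\nu_e\prod_{i\in e}s_i)_e$ from a uniform string with advantage $o(1)$.*

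*(b) There are one-way functions secure against circuits of polynomial size.*

Part (a) is the sparse learning-parity-with-noise assumption for a fixed hypergraph (see Alekhnovich, 2003; Applebaum et al., 2017). Random hypergraphs satisfy the degree condition and are conjectured to satisfy the rest. Part (b) gives pseudorandom generators with any polynomial stretch and negligible advantage (Håstad et al., 1999).

## 4 Learning Autoencoders in Polynomial Time

For polynomials in $y\in\mathbb R^N$, write $P'\preceq P$ if $P-P'$ is a sum of squares.

**Definition 4.** The *cost* of a polynomial $P\succeq0$ is $\mathbb EP(\gamma)$, where $\gamma\sim\mathcal N(0,I_N)$. Its *body* is
$$\mathcal K_P=\{x\in\mathbb R^N:\ \langle x,y\rangle\preceq P(y)\}.$$
For an $N_b\times N$ matrix $S$, the AE $f_{P,S}$ has $\mathrm{enc}(x)=Sx$, and $\mathrm{dec}(r)$ is the point of $\mathcal K_P$ nearest to $S^\top r$.

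A body is closed and convex, and contains $0$. Also $\mathcal K_{\lambda P}=\lambda\mathcal K_P$ for $\lambda>0$, and $\mathcal K_P+\mathcal K_{P'}\subseteq\mathcal K_{P+P'}$. We always draw $S$ with independent $\mathcal N(0,1/N_b)$ entries.

Fix $q$. Let $\phi(y)$ be the vector of the $J=\binom{N+2q}{2q}$ orthonormal Hermite polynomials of degree at most $2q$. Every $P\succeq0$ of degree at most $4q$ equals $\phi^\top Q\phi$ for a positive semidefinite $Q$, and its cost is $\operatorname{tr}Q$. We use $Q$ in place of $P$ as a subscript. For $\omega\ge2$ define
$$\mathcal Q_\omega=\{Q:\ Q\succeq I/J,\ \operatorname{tr}Q\le\omega\}.$$

**Theorem 5.** *Let $x_1,\dots,x_m$ be independent samples from a distribution on the unit ball. With probability at least $1-\delta$, every $Q\in\mathcal Q_\omega$ satisfies*
$$\Big|\mathbb E\operatorname{dist}(X,\mathcal K_Q)^2-\frac1m\sum_j\operatorname{dist}(x_j,\mathcal K_Q)^2\Big|\le\sqrt{\frac{J^2\ln(3\omega Jm)+\ln(2/\delta)}{2m}}+\frac4m . \tag{1}$$
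*For every $Q\in\mathcal Q_\omega$,*
$$\mathbb E_S L(f_{Q,S})\le\mathbb E\operatorname{dist}(X,\mathcal K_Q)^2+\frac{10\,\omega}{\sqrt{N_b}} . \tag{2}$$
*The empirical average in (1) can be minimized over $\mathcal Q_\omega$, and the decoder can be evaluated, to accuracy $\epsilon$ in time polynomial in $J,m,\omega,N_b$ and $1/\epsilon$.*

The proof is in Section 4.1. By (2), a bottleneck slightly larger than the squared cost suffices. The next theorem, proved in Section 4.2, shows that polynomial generators have bodies of low cost.

**Theorem 6.** *Fix an integer $T\ge2$ and $\alpha>0$, and let $q=\lceil T/\alpha\rceil$. For all large $k$, the following holds for every $N$ and every polynomial map $p:\mathbb R^k\to\mathbb R^N$ of degree at most $T$ with $\mathbb E\|p(Z)\|^2\le1$. There is $P\succeq0$, of degree at most $4q$ and cost at most $k^{T/4+4\alpha}$, with*
$$\mathbb E\operatorname{dist}(p(Z),\mathcal K_P)^2\le k^{-\alpha/2}.$$

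For a distribution $\mathcal D$, let $\mathrm{opt}_{k,T}(\mathcal D)$ be the infimum of $\mathbb E\|X-p(Z)\|^2$ over polynomial maps $p$ of degree at most $T$ and couplings of $X\sim\mathcal D$ with $Z\sim\mathcal N(0,I_k)$.

**Theorem 7.** *Fix an integer $T\ge2$ and $c>T/2$. There is an algorithm that, given $k$ and samples from any distribution $\mathcal D$ on the unit ball of $\mathbb R^N$, runs in time $\mathrm{poly}(N,k)$ and returns an AE $f$ with*
$$\mathbb E L(f)\le\mathrm{opt}_{k,T}(\mathcal D)+O(k^{-\alpha/4}).$$
*The encoder is linear, $N_b\le k^c$, and the decoder runs in polynomial time. The number $\alpha>0$ and all constants depend only on $T$ and $c$.*

*Proof.* Choose $\alpha\le1$ with $T/4+5\alpha\le c/2$, and take $q$ from Theorem 6. Put $\omega=k^{T/4+4\alpha}+1$, $N_b=\lfloor k^c\rfloor$ and $m=(Jk)^3$. The algorithm minimizes the empirical average in (1), and then draws $S$.

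For a given coupling, the best $p$ is an orthogonal projection of $X$, so $\mathbb E\|p(Z)\|^2\le1$. Take the polynomial of Theorem 6 and add $I/J$ to its matrix. This only enlarges the body, and gives $Q\in\mathcal Q_\omega$ with
$$\mathbb E\operatorname{dist}(X,\mathcal K_Q)^2\le\mathbb E\|X-p(Z)\|^2+3k^{-\alpha/4}.$$
Apply (1), with $\delta=1/k$, to this $Q$ and to the empirical minimizer. Then apply (2). ∎

For example, every quadratic generator can be compressed, from samples alone, to $k^{1.01}$ numbers with vanishing loss. PCA may need about $k^2/2$.

### 4.1 Proof of Theorem 5

*Uniform convergence.* Suppose $Q,Q'\in\mathcal Q_\omega$ and $\|Q-Q'\|\le\epsilon/J$. Then $Q\preceq(1+\epsilon)Q'$, so $\mathcal K_Q\subseteq(1+\epsilon)\mathcal K_{Q'}$, and likewise with $Q,Q'$ exchanged. If $\|x\|\le1$, then both the norm of its projection onto a body and its distance from that body are at most $1$. Hence the two squared distances differ by at most $2\epsilon$. For $\epsilon=1/m$, the set $\mathcal Q_\omega$ has an $\epsilon/J$-net of size at most $(3\omega Jm)^{J^2}$. Hoeffding's inequality gives (1).

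*Decoding error.* Let $\sigma(y)=\sup_{x'\in\mathcal K_Q}\langle x',y\rangle$. Then $0\le\sigma\le\phi^\top Q\phi$, so $\mathbb E\sigma(\gamma)\le\omega$. Since $\sigma(\gamma)\ge\langle x',\gamma\rangle_+$, every $x'\in\mathcal K_Q$ has norm at most $\sqrt{2\pi}\,\omega$.

Fix $x\ne0$ in the unit ball and put $\Delta=S^\top Sx-x$. Let $x^*$ and $\hat x$ be the projections of $x$ and $x+\Delta$ onto $\mathcal K_Q$. Expanding $\|\hat x-x-\Delta\|^2\le\|x^*-x-\Delta\|^2$ gives
$$\|\hat x-x\|^2\le\|x^*-x\|^2+2\sigma(\Delta)-2\langle\Delta,x^*\rangle .$$
The last term has mean zero. Moreover,
$$\Delta=\Big(\frac{\|Sx\|^2}{\|x\|^2}-1\Big)x+\frac{\|Sx\|}{\sqrt{N_b}}\,\gamma_\perp ,$$
where $\gamma_\perp$ is a standard Gaussian on $x^\perp$, independent of $Sx$. The first coefficient has second moment $2/N_b$, and $\mathbb E\sigma(\gamma_\perp)\le\mathbb E\sigma(\gamma)$ by Jensen's inequality. Thus $\mathbb E\sigma(\Delta)\le(2\sqrt\pi+1)\omega/\sqrt{N_b}$, which proves (2).

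*Computation.* Training minimizes $\sum_j\|x_j-x_j'\|^2$ subject to
$$Q\in\mathcal Q_\omega,\qquad M_j\succeq0,\qquad \phi(y)^\top(Q-M_j)\phi(y)\equiv\langle x_j',y\rangle .$$
The identities are linear in $(Q,M_j,x_j')$ and determine $x'_j$, so the program is convex. Their Gaussian expectations give $\operatorname{tr}M_j=\operatorname{tr}Q\le\omega$. Within the subspace that they define, the feasible matrices include a Frobenius ball of radius $1/(2J)$ about $Q=M_j=3I/(2J)$. The ellipsoid method therefore applies. Decoding is the same program with one point and with $Q$ fixed, and is strictly feasible at $M_1=Q\succeq I/J$. ∎

### 4.2 Proof of Theorem 6

We first treat bilinear maps, which covers even degrees. We next treat trilinear maps whose coefficients are spread out. We then reduce an arbitrary trilinear map to these two cases, which covers odd degrees.

Put $\Gamma=k^\alpha$. Implicit constants depend only on $T$ and $\alpha$. An event is *overwhelming* if it fails with probability $O_C(k^{-C})$ for every $C$. A random vector is *certified at cost $\omega$* if, with overwhelming probability, it lies in the body of a fixed polynomial of degree at most $4q$ and cost at most $\omega$. A sum of polynomially many certified vectors is certified at the sum of the costs.

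Call a random vector $v$ *admissible* if $\mathbb Evv^\top=I$ and its entries are polynomials of degree at most $T$ in Gaussian variables. By Proposition 1(c), a nonnegative polynomial of bounded degree with mean $O(1)$ is at most $\Gamma$ with overwhelming probability.

Each multilinear map below has at most $k^T$ coefficients per output coordinate. After rotating the output space, we may assume that it has at most $k^T$ nonzero coordinates. All flattenings then have rank at most $k^{2T}$. By the choice of $q$, their $S_{2q}$ norms are at most $\Gamma$ times their operator norms.

**Lemma 8.** *Let $D(y)$ be a symmetric matrix of polynomials of degree at most $2$, with $\mathbb E\operatorname{tr}D(\gamma)^{2q}\le\lambda^{2q}$. Then $P_D=\lambda+\lambda^{1-2q}\operatorname{tr}D^{2q}$ is a sum of squares of cost at most $2\lambda$, and $e^\top De\preceq\|e\|^2P_D$ for every vector $e$.*

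*Proof.* Let $\|e\|=1$. The univariate polynomial $\lambda+\lambda^{1-2q}s^{2q}-s$ is nonnegative, so it equals $\sum_j\pi_j(s)^2$ for some polynomials $\pi_j$. Complete $e$ to an orthonormal basis with vectors $e'$. Then
$$P_D-e^\top De=\sum_j\|\pi_j(D)e\|^2+\lambda^{1-2q}\sum_{e'}\|D^qe'\|^2 .$$
The other claims are immediate. ∎

**Lemma 9** (Bilinear maps). *Let $v\in\mathbb R^d$ and $w\in\mathbb R^{d'}$ be admissible, with $dd'\le k^T$. Then $A(v,w)=(v^\top A_lw)_l$ is certified at cost $O(\Gamma^2\sqrt{d+d'}\,\|A\|_F)$.*

*Proof.* Assume $\|A\|_F=1$. Define
$$W=\sum_lA_lA_l^\top+\frac Id,\qquad W'=\sum_lA_l^\top A_l+\frac I{d'},\qquad B_l=W^{-1/2}A_lW'^{-1/2}.$$
Since $W'^{-1}\preceq d'I$, we have $\sum B_lB_l^\top\preceq d'I$. Similarly $\sum B_l^\top B_l\preceq dI$. Let $D(y)$ be the symmetric matrix with zero diagonal blocks and off-diagonal block $\sum y_lB_l$. By Proposition 2, Lemma 8 applies with $\lambda=O(\Gamma\sqrt{d+d'})$.

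The vector $e=(W^{1/2}v,W'^{1/2}w)/\sqrt2$ satisfies $e^\top D(y)e=\langle A(v,w),y\rangle$ and $\mathbb E\|e\|^2=2$. Hence $A(v,w)$ lies in the body of $\Gamma P_D$ with overwhelming probability. ∎

Now consider tensors $A=(A_{liab})$, where $l$ is the output index and $i,a,b$ take $d_1,d_2,d_3$ values. Assume $d_1d_2d_3\le k^T$, and put
$$\beta=(d_1d_2d_3)^{-1/2}.$$
For a set $I$ of indices, view $A$ as a matrix with rows indexed by $I$ and columns by the other indices. Write $\|A\|_I$ for its operator norm and $\operatorname{rank}_IA$ for its rank. Call $A$ *flat* if
$$\|A\|_F=O(1),\qquad \|A\|_i^2=O(1/d_1),\qquad \|A\|_{ia}^2+\|A\|_{ib}^2=O(\beta).$$

**Lemma 10** (Flat trilinear maps). *If $A$ is flat and $u,v,w$ are independent and admissible, then $A(u,v,w)$ is certified at cost $O(\Gamma^2\sqrt{d_1+1/\beta})$.*

*Proof.* Define square matrices of order $d_2d_3$ by
$$(B_{ll'})_{(a,b'),(a',b)}=\sum_iA_{liab}A_{l'ia'b'} .$$
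Let $H(y)=\sum y_ly_{l'}B_{ll'}$ and $\bar H=\mathbb EH(\gamma)$. Since $B_{ll'}^\top=B_{l'l}$, the matrix $H(y)$ is symmetric, and
$$\Sigma:=\sum B_{ll'}B_{ll'}^\top=\sum B_{ll'}^\top B_{ll'} .$$
The trace of $\Sigma$ is the squared Frobenius norm of the Gram matrix of $A$ in the index $i$. It is thus at most $\|A\|_i^2\|A\|_F^2=O(1/d_1)$. Put
$$W=d_1\Sigma+\frac I{d_2d_3},\qquad D(y)=W^{-1/2}(H(y)-\bar H)W^{-1/2}.$$
Then $\operatorname{tr}W=O(1)$.

We bound the four flattenings of $(W^{-1/2}B_{ll'}W^{-1/2})$. If $l,l'$ are on the same side, the squared norm is at most
$$\|W^{-1}\|\cdot\|W^{-1/2}\Sigma W^{-1/2}\|\le d_2d_3/d_1 .$$
Suppose instead that $l$ indexes rows and $l'$ indexes columns. The flattening of $(B_{ll'})$ is then a composition of two copies of $A$, each tensored with an identity. One maps $(l',a')$ to $(i,b')$, and the other maps $(i,b)$ to $(l,a)$. Its norm is at most $\|A\|_{ib}^2$. In the same way, the last flattening has norm at most $\|A\|_{ia}^2$. The weights multiply these two norms by at most $d_2d_3$.

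All four norms are therefore $O(\sqrt{d_2d_3/d_1})$. Lemma 8 applies with $\lambda=O(\Gamma\sqrt{d_2d_3/d_1})$.

Let $\xi=v\otimes w$ and $\psi_i(y)=\sum_{l,a,b}y_lA_{liab}v_aw_b$. Then $\sum_i\psi_i^2=\xi^\top H(y)\xi$. The quantities $\|u\|^2/d_1$, $\xi^\top\bar H\xi$ and $\xi^\top W\xi$ are nonnegative with mean $O(1)$. With overwhelming probability all three are at most $\Gamma$. In that case, for every $\mu>0$,
$$\langle A(u,v,w),y\rangle=\sum_iu_i\psi_i\ \preceq\ \mu\|u\|^2+\frac1\mu\,\xi^\top H(y)\xi\ \preceq\ \Gamma\Big(\mu d_1+\frac{1+P_D}{\mu}\Big).$$
The best $\mu$ gives cost at most $2\Gamma\sqrt{d_1(1+2\lambda)}$. Finally, $d_1\lambda=O(\Gamma/\beta)$. ∎

To make a tensor flat, we would like to remove its large singular values across both $ia$ and $ib$. However, removing them across one set can create new ones across the other. The next lemma limits this interaction.

**Lemma 11.** *If $\operatorname{rank}_{ib}U\le r$ and $\operatorname{rank}_{ia}V\le r$, then $|\langle U,V\rangle|\le r\,\|U\|_a\|V\|_b$.*

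*Proof.* Take orthogonal projections $\Phi$ on the indices $ib$ and $\Psi$ on the indices $ia$, each of rank at most $r$, with $\Phi U=U$ and $\Psi V=V$. Then
$$\langle U,V\rangle=\sum\Phi_{(j,b'),(i,b)}\,\Psi_{(j,a),(i',a')}\,U_{liab}\,V_{li'a'b'} .$$
For fixed $j$, regard $\Phi$ as a vector $\Phi_j$ indexed by $(b',i,b)$, and $\Psi$ as a vector $\Psi_j$ indexed by $(a,i',a')$. The sum equals $\sum_j\langle\Psi_j,\mathcal T\Phi_j\rangle$. Here $\mathcal T$ first applies $V$ as a map from $b'$ to $(l,i',a')$, and then applies $U$ as a map from $(l,i,b)$ to $a$. Thus $\|\mathcal T\|\le\|U\|_a\|V\|_b$. Also $\sum_j\|\Phi_j\|\|\Psi_j\|\le\|\Phi\|_F\|\Psi\|_F\le r$. ∎

The *part of $A$ above $\theta$ across $I$* is the tensor $Y$ obtained by keeping only the singular values larger than $\theta$. For every tensor $A'$,
$$\langle Y,A\rangle=\|Y\|_F^2,\qquad \operatorname{rank}_IY\le\frac{\|Y\|_F^2}{\theta^2},\qquad |\langle Y,A'\rangle|\le\frac{\|A'\|_I}{\theta}\,\|Y\|_F^2 . \tag{3}$$
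The row and column Gram matrices of $Y$, and those of $A-Y$, are dominated by those of $A$. Taking partial traces, neither tensor has a larger single-index norm than $A$. Note also that an orthogonal projection acting on one index increases no norm $\|\cdot\|_I$ and no rank.

**Lemma 12** (Decomposition). *Suppose that $\|A\|_F\le1$ and*
$$\|A\|_i^2\le2/d_1,\qquad \|A\|_a^2\le2/d_2,\qquad \|A\|_b^2\le2/d_3 . \tag{4}$$
*Let $R=\lceil\Gamma^2\sqrt{d_1}\rceil$. Then $A$ is the sum of a flat tensor, a tensor of Frobenius norm $O(\Gamma^{-1/2})$, and at most $R+1$ tensors $E_j$. Each $E_j$ has rank $r_j$ across $ia$ or across $ib$, where $\sum r_j\le1/\beta$ and $\sum\|E_j\|_F^2\le1$.*

*Proof.* **First stage.** Repeatedly remove from the current tensor its part $E_j$ above $\sqrt\beta$, alternately across $ia$ and $ib$. Each removal preserves (4) and lowers the squared Frobenius norm by $\|E_j\|_F^2\ge r_j\beta$. This gives the two stated sums.

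Stop at some $j\in\{2,\dots,R+1\}$ with $\|E_j\|_F^2\le1/R$, and call the remainder $F_0$. Put $r=\sqrt{d_2d_3}/\Gamma^2$, so that $1/R\le r\beta\le1$. Up to exchanging $a$ and $b$, the choices $F=F_0$, $E=-E_j$ and $\tau=\sqrt\beta$ satisfy
$$\|F\|_{ib}\le\tau,\quad \|F-E\|_{ia}\le\tau,\quad \operatorname{rank}_{ib}E\le r,\quad \|E\|_F^2\le r\beta,\quad \tau\ge\sqrt\beta . \tag{5}$$

**Second stage.** We show how to shrink $E$ while keeping (5). Let $Y$ be the part of $F$ above $2\tau$ across $ia$. By (3),
$$\|Y\|_F^2=\langle Y,F-E\rangle+\langle Y,E\rangle\le\tfrac12\|Y\|_F^2+\|Y\|_F\|E\|_F .$$
Hence $\|Y\|_F\le2\|E\|_F$ and $\operatorname{rank}_{ia}Y\le r$. Also $\|Y-E\|_{ia}\le3\tau$.

In the index $a$, project away the top $\lfloor d_2/\Gamma\rfloor$ singular vectors of $E$. In the index $b$, project away the top $\lfloor d_3/\Gamma\rfloor$ singular vectors of $Y$. Let $\Pi$ be the product of these two projections. Then
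$$\|\Pi E\|_a^2\le\frac{\Gamma\|E\|_F^2}{d_2},\qquad \|\Pi Y\|_b^2\le\frac{4\Gamma\|E\|_F^2}{d_3} .$$
Let $Y'$ be the part of $\Pi Y$ above $6\tau$ across $ia$. By (3) and Lemma 11,
$$\|Y'\|_F^2=\langle Y',\Pi(Y-E)\rangle+\langle Y',\Pi E\rangle\le\tfrac12\|Y'\|_F^2+r\,\|\Pi E\|_a\|\Pi Y\|_b .$$
Therefore $\|Y'\|_F^2\le4\|E\|_F^2/\Gamma$.

Set $F'=\Pi F-Y'$ and $E'=-Y'$. Since $F'=\Pi(F-Y)+(\Pi Y-Y')$, we have $\|F'\|_{ia}\le8\tau$. Also $\|F'-E'\|_{ib}=\|\Pi F\|_{ib}\le\tau$. So $(F',E',8\tau)$ satisfies (5) with $a$ and $b$ exchanged. Moreover, $\|F'\|_i\le2\|F\|_i$.

After $O(1)$ repetitions, $\|E\|_F^2\le k^{-T}\le\beta$ and $\tau=O(\sqrt\beta)$. At that point $F$ is flat.

It remains to bound the total change. We have
$$F'-F_0=\Pi(F-F_0)-(I-\Pi)F_0-Y',$$
and (4) gives $\|(I-\Pi)F_0\|_F^2\le4/\Gamma$. Each repetition thus adds $O(\Gamma^{-1/2})$ to $\|F-F_0\|_F$. ∎

**Completing the proof.** By Proposition 1(b), $p(Z)=\mathbb E[\tilde X\mid Z]$, where
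$$\tilde X=\sum_{t\le T}A_t(Z_1,\dots,Z_t),\qquad \|A_t\|_F=O(1).$$
Squared distance to a body is convex, so it suffices to treat $\tilde X$.

For even $t$, group the arguments into two tensor products of equal dimension. Lemma 9 gives cost $O(\Gamma^2k^{t/4})$. For $t=1$, the same lemma with $d=k$ and $d'=1$ gives $O(\Gamma^2k^{1/2})$.

For $t=2s+1\ge3$, take
$$u=Z_1,\qquad v=Z_2\otimes\dots\otimes Z_{s+1},\qquad w=Z_{s+2}\otimes\dots\otimes Z_t,$$
and scale so that $\|A_t\|_F\le1$. In each of these three indices, group the eigenvalues of the Gram matrix dyadically. Use one last group for the eigenvalues that are at most $2$ divided by the dimension of that index. In a group of dimension $d$, every eigenvalue is at most $2/d$.

This splits $A_t$ into $O(\log^3k)$ blocks satisfying (4), with $d_1\le k$ and $d_2,d_3\le k^s$. The corresponding coordinates of $u,v,w$ remain independent and admissible.

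Apply Lemma 12 to a block. By Lemma 10, the flat part costs $O(\Gamma^2k^{t/4})$. If $E_j$ has rank $r_j$ across $ia$, then $E_j(u,v,w)$ is bilinear in $w$ and in $r_j$ orthonormal coordinates of $u\otimes v$. The case $ib$ is symmetric. By Lemma 9 and Cauchy–Schwarz, these pieces together cost at most
$$O(\Gamma^2)\sum_j\sqrt{r_j+k^s}\,\|E_j\|_F\le O(\Gamma^2)\sqrt{1/\beta+(R+1)k^s}=O(\Gamma^3k^{t/4}).$$

Summing over blocks and degrees gives $\tilde X=X_1+X_2$. Here $X_1$ is certified, by some $P$, at cost $O(\Gamma^3k^{T/4}\log^3k)$, and $\mathbb E\|X_2\|^2=O(\Gamma^{-1}\log^6k)$.

When $X_1\in\mathcal K_P$, the distance from $\tilde X$ to $\mathcal K_P$ is at most $\|X_2\|$. Otherwise it is at most $\|\tilde X\|$, whose fourth moment is $O(1)$. Both bounds of the theorem follow for large $k$. ∎

## 5 Autoencoders and PCA

We now return to Lipschitz generators, with $N\le\mathrm{poly}(k)$. An AE is *small* if its encoder and decoder are Boolean circuits of size $\mathrm{poly}(k)$. The encoder reads polynomially many bits of each input coordinate, and the code length is counted in bits. A *ReLU generator* is, up to the normalizing scale factor, a ReLU network with a description of polynomial length.

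**Theorem 13.** *Fix $\Lambda>1$, $\epsilon>0$, and $c>1$ with $2c$ not an integer. Put $\mathcal E(T)=\min\{1,(\Lambda-1)/T\}$. The following hold as $k\to\infty$.*

*(i) For every generator with $\Lambda(g)\le\Lambda$, PCA with $\lfloor k^c\rfloor$ components has loss at most $\mathcal E(\lfloor c\rfloor)$. A small AE with at most $k^c$ code bits and expected loss at most $\mathcal E(\lfloor2c\rfloor)+o(1)$ can be learned from samples in polynomial time.*

*(ii) There are ReLU generators with $\Lambda(g)\le\Lambda$ on which every AE with an affine decoder and $N_b\le k^c$ has loss at least $\mathcal E(\lfloor c\rfloor)-\epsilon$.*

*(iii) Under Assumption 3, there are ReLU generators with $\Lambda(g)\le\Lambda$ on which every small AE with at most $k^c$ code bits has loss at least $\mathcal E(\lfloor2c\rfloor)-\epsilon$.*

**Remark 14.** Part (iii) also covers ReLU AEs of polynomial description length with $k^c$ real code coordinates, provided $\mathrm{Lip}(\mathrm{enc})\,\mathrm{Lip}(\mathrm{dec})\le\exp(k^{o(1)})$. Their codes can be rounded to $k^{o(1)}$ bits per coordinate. Some such restriction is needed, since one real number can store arbitrarily many bits.

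### 5.1 Proof of the Upper Bounds

Let $v_t=\mathbb E\|g_t(Z)\|^2$. Then $v_0=0$ and $\sum v_t=1$. By Proposition 1(a), $\sum tv_t\le\Lambda$. Hence $1+T\sum_{t>T}v_t\le\Lambda$, and so
$$\sum_{t>T}v_t\le\mathcal E(T). \tag{6}$$
The part of $g$ of degree at most $T$ lies in a subspace of dimension $\binom{k+T}{T}$. Taking $T=\lfloor c\rfloor$ proves the claim about PCA.

Next take $T=\lfloor2c\rfloor$ and $c_0\in(T/2,c)$. Replace inputs of norm greater than $2$ by zero. By Gaussian concentration, this changes $X$ by $o(1)$ in mean square. Apply Theorem 7, with exponent $c_0$, to half of the truncated input, and double the output. By (6), the expected loss is at most $\mathcal E(T)+o(1)$.

The decoder is $\|S\|$-Lipschitz, and $\mathbb E\|S\|^4\le\mathrm{poly}(k)$. For a fixed input, the code entries are Gaussian with variance at most $1$. Clipping them to $[-k,k]$ and rounding them to $O(\log k)$ bits therefore changes the expected loss by $o(1)$. This proves (i). ∎

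### 5.2 Proof of the Lower Bounds

We need a continuous version of a $t$-bit parity that wastes nothing in its Lipschitz constant.

**Lemma 15.** *For every $t$ and $\epsilon_0>0$ there are an integer $B$ and a bounded, $1$-Lipschitz, vector-valued ReLU network $F$ on $(\mathbb R^B)^t$ with the following properties. It is odd in each of its $t$ arguments, and $\mathbb E\|F\|^2\ge(1-\epsilon_0)B$ on standard Gaussian inputs.*

*Proof.* Let $\rho=\min\{\sqrt B,\|z_1\|,\dots,\|z_t\|\}$, and consider the continuous map
$$\rho\cdot\frac{z_1}{\|z_1\|}\otimes\dots\otimes\frac{z_t}{\|z_t\|}.$$
Where it exists, its differential is a sum of $t+1$ orthogonal terms. The term from $\rho$ has norm at most the largest radial component of the $dz_j$. The term from the $j$th factor has norm at most the tangential component of $dz_j$, since $\rho\le\|z_j\|$. So the map is $1$-Lipschitz. Also $\mathbb E\rho^2/B\to1$ as $B\to\infty$.

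Fix a large $B$. Multiply the map by a slowly varying cutoff, smooth it, and interpolate it on a fine regular triangulation with rational data. Then antisymmetrize in each argument. These steps raise the Lipschitz constant and change the second moment by arbitrarily little. After a slight rescaling, we have a continuous piecewise affine map with the stated properties. Every such map is a ReLU network (Arora et al., 2018). ∎

Take a $t$-uniform hypergraph with $n$ vertices, $M$ edges and maximum degree $(1+o(1))Mt/n$. Give each vertex a latent vector $z_i\in\mathbb R^B$, and define
$$h_0(z)=\big(F((z_i)_{i\in e})\big)_e .$$
The map $h=h_0$ has mean zero. Its latent dimension $k_1$ and variance $V$ satisfy
$$k_1=(1+o(1))nB,\qquad \mathrm{Lip}(h)^2\le(1+o(1))\frac{Mt}n,\qquad V\ge(1-\epsilon_0-o(1))MB . \tag{7}$$

**Padding.** Let $h$ be any centered map satisfying (7), and fix $t'>t/(1-\epsilon_0)$. Some multiple of $h$ is $1$-Lipschitz with variance $(1+o(1))k_1/t'$. Append $k-k_1$ further latent coordinates and output them unchanged.

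By taking a suitable $n=\Theta(k)$, we can make the share of the variance due to $h$ tend to any $\chi\in(0,1)$. The normalized generator then satisfies
$$\Lambda(g)\le1+(t'-1)\chi+o(1).$$
Since $t'$ can be arbitrarily close to $t$, every $\chi<\mathcal E(t-1)$ is compatible with $\Lambda(g)\le\Lambda$. It therefore suffices to show that the loss on the coordinates of $h$, before scaling, is at least $(1-o(1))V$.

**Proof of (ii).** Take $t=\lfloor c\rfloor+1$, the complete hypergraph, and $h=h_0$. Blocks belonging to different edges are uncorrelated, because $F$ is odd in each argument. So the covariance of $h$ has operator norm $O(1)$. An affine subspace of dimension at most $k^c$ leaves loss at least $V-O(k^c)$, whereas $V=\Theta(k^t)$. ∎

**Proof of (iii).** Take $t=\lfloor2c\rfloor+1$ and $c'\in(c,t/2)$, and use the hypergraphs of Assumption 3. Adding independent noise preserves pseudorandomness. We may thus assume that the noise rate $\eta=\Theta(n^{-\kappa})$ is a power of $1/2$, with $\kappa<\min\{1,c'-1\}$.

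*Generating the noise.* Put $n_0=\lfloor n^{\kappa/7}\rfloor$. Divide the edges into $\lceil n/n_0^2\rceil$ groups of nearly equal size. For each group, a pseudorandom generator gives a polynomial-size circuit $G$ that maps $n_0$ signs to one bit per edge. Its output is indistinguishable from independent Bernoulli($\eta$) bits.

Replace the output of $G$ by zero whenever its weight exceeds $3\eta Mn_0^2/n$. This happens with negligible probability, by the Chernoff bound and pseudorandomness. For $\zeta\in\mathbb R^{n_0}$ define
$$\theta(\zeta)=\mathrm{clip}_{[0,1]}\big(n_0^2\min_j|\zeta_j|-1\big),\qquad \nu(\zeta)=\mathbf 1-2\,\theta(\zeta)\,G(\operatorname{sgn}\zeta).$$
The map $\nu$ is continuous, since $\theta$ vanishes near the coordinate hyperplanes. The weight bound gives
$$\mathrm{Lip}(\nu)^2=O(\eta n_0^6M/n)=o(M/n).$$

A ReLU network computes $\nu$. Feed the values $\mathrm{clip}_{[-1,1]}(n_0^2\zeta_j)$ to a gate-by-gate simulation of $G$ with outputs in $[0,1]$, and take the minimum of each output with $\theta$. Whenever $\theta>0$, the inputs to the simulation are exact signs.

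For Gaussian $\zeta$ we have $\mathbb P(\theta<1)\le2/n_0$. Give each group $\ell=\lceil8/\kappa\rceil$ independent latent seeds, producing multipliers $\nu^1,\dots,\nu^\ell$. With probability $1-o(1)$, every group has a seed with $\theta=1$.

Let the integer $C$ bound the coordinates of $F$, and define, coordinatewise,
$$x\star\nu=\operatorname{sgn}(x\nu)\min\{|x|,C|\nu|\}.$$
This operation is piecewise linear, odd in each argument, $1$-Lipschitz in $x$ and $C$-Lipschitz in $\nu$. It equals $x\nu$ when $\nu=\pm1$ and $|x|\le C$. Evaluating from left to right, set
$$h_e=(h_0)_e\star\nu_e^1\star\dots\star\nu_e^\ell .$$
The seeds add $o(n)$ latent coordinates, and add $o(\sqrt{M/n})$ to the Lipschitz constant. For each edge, $h_e=\pm(h_0)_e$ with probability $1-o(1)$. Thus $h$ is a centered ReLU network satisfying (7).

*Incompressibility.* Fix a small AE. Consider its squared error on the coordinates of $h$, capped at $M\sup\|F\|^2$ and divided by $V$. This statistic is bounded, and we show that its mean is at least $1-o(1)$.

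Multiply each $z_i$ by a fresh uniform sign $s_i$. This does not change the distribution. Discard the event of probability $o(1)$ on which some group has no seed with $\theta=1$, and select the first such seed in each group. The selection depends only on magnitudes, so the signs of the selected seeds are uniform and independent.

Condition on all the randomness except these signs and $s$. By oddness,
$$h_e=\sigma_e\,x_e,\qquad \sigma_e=\nu_e\prod_{i\in e}s_i ,$$
where $\nu_e$ comes from the selected seed and the $x_e$ are fixed vectors of norm $O(1)$. With the roundings of $\pm x_e$ and of the padding hardwired, a circuit of polynomial size approximates the statistic from $\sigma$.

A hybrid argument over the groups now replaces the $\nu_e$ by true noise. Assumption 3(a) then replaces $\sigma$ by uniform signs. The mean changes by $o(1)$, uniformly over the conditioning.

For uniform $\sigma$ and a fixed unit vector $u$, the variable $\langle h,u\rangle$ is sub-Gaussian with parameter $O(1)$. The decoder has at most $2^{k^c}$ outputs $\hat h$. Maximizing over the nonzero ones gives
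$$\mathbb E\max_{\hat h}\frac{\langle h,\hat h\rangle^2}{\|\hat h\|^2}=O(k^c).$$
The capped squared error is at least $\|h\|^2$ minus this maximum, and $\|h\|^2$ does not depend on $\sigma$. Averaging over the conditioning, the loss is at least $(1-o(1))V-O(k^c)$. Since $V=\Theta(k^{c'})$ and $c'>c$, the proof is complete. ∎

## 6 Conclusion

A Lipschitz generative model suffices for a nontrivial autoencoder both to exist and to be learnable in polynomial time, with no assumption on its inverse. The bottleneck needed for a given worst-case loss has half the exponent that PCA requires. Under Assumption 3, this is all that networks of polynomial size can gain. In the worst case, then, knowing the generator is no better than seeing samples, and a random linear encoder followed by rounding is as good as any other.

Several questions remain. The degree of our running time grows as $c$ approaches $T/2$, and we do not settle the exponents with $2c$ an integer. We have not shown that the hard generators can be made bi-Lipschitz, so the optimal guarantee for embeddings may be better. It would also be valuable to know whether gradient training of standard architectures reaches the optimal exponent.
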